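\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\1{\mathbf 1}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Dc}{\mathcal D}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\up}[1]{\overline{#1}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A path loss threshold for congestion transitions\\ in a reciprocal
cellular network model\\ with one-packet buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Consider a Poisson-Voronoi network with static nodes, Rayleigh fading and
bounded omnidirectional path loss with exponent $\beta$, in which each link
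can keep one failed packet for retransmission. The mean-field balance
equation for the busy-link probability may have several solutions. We ask
whether the network itself can have several stationary regimes, and give the
answer for a reciprocal version of the model, with acknowledgements,
square-root power control, bounded link length and unsynchronized slots. In
the plane with $\beta>3$, the regime is unique for all parameter values and
the loss probability is continuous in the data rate. If $2<\beta<3$, the
interference level is fixed above the mean-field threshold for multiple
solutions, and the nodes are dense enough, then there is a data rate at which
two regimes coexist and the loss probability jumps. On the line the dividing
exponent is $3/2$. The main tool is an infrared bound which holds in a random
environment and needs no symmetry between busy and idle links. The planar
case $\beta=3$ is left open.
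\end{abstract}

\section{Introduction}

Kaj and Morozova \cite{KM}, responding to questions of Baccelli \cite{B} on
stationarity in space and time, compute loss and delay in a cellular network
with retransmission buffers from a nonlinear balance equation. They observe
that under bounded path loss the equation may have more than one solution,
and they work with the minimal one. Since the equation comes from a
mean-field approximation, the further solutions need not correspond to
anything in the network. Our question is when they do. Can the same static
nodes, at the same data rate, run forever in either a light or a congested
mode?

Multiple equilibria of approximate equations for retransmission systems go
back to the analysis of ALOHA \cite{CH}. In a system of bounded extent they
are typically a sign of metastability, as in the single-cell uplink of
\cite{AAB}. For static Poisson networks, the interaction between queues is
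usually handled by an independence approximation or by dominating systems,
see \cite{YQP}. Exact results on infinite networks include the construction
of the minimal stationary regime of interference queues on a grid
\cite{SBF}, and the relation between reversible communication networks and
Markov random fields is classical \cite{Ke}. We know of no published result
which decides whether a static Poisson cellular network with finite buffers
can have several stationary regimes.

\subsection{Poisson-Voronoi models with reciprocal interference}

From \cite{KM} we keep the two Poisson processes of nodes in $\R^d$,
association with the nearest base station, Rayleigh fading, the bounded
attenuation function, the absence of interference within cells, and the
buffer recursion for buffer size $K=1$. We make no mean-field approximation.
We do change the protocol, so that the network becomes reversible. A packet
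must be acknowledged over the reverse channel, both ends of a link use
square-root power control \cite{JWA,FKRV}, users are served only up to a
maximal distance, and the slots of different links are not aligned. In a
dense network these changes leave the form of the balance equation intact.
Our theorems concern this reciprocal model only.

The answer depends on the ratio $\delta=\beta/d$, where $\beta>d$ is the path
loss exponent. If $d=2$ and $\delta>3/2$, or $d=1$ and $\delta\ge3/2$, there
is exactly one stationary regime, whatever the other parameters
(Theorem~\ref{thm:unique}). If $\delta<3/2$ and $\beta<d+1$, the second
condition being automatic for $d\le2$, then for each interference level at
which the limiting balance equation can have three solutions, every
sufficiently dense network has two regimes at a critical data rate
(Theorem~\ref{thm:main}). The limiting equation itself shows no change at
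$\delta=3/2$.

The busy links turn out to form a lattice gas with attractive long-range
interaction in a random environment, and $3/2$ is the value suggested by the
argument of Imry and Ma \cite{IM}. Theorem~\ref{thm:unique} adapts the
rounding theorem of Aizenman and Wehr \cite{AW}. The main contribution is
Theorem~\ref{thm:main}. For the long-range random field Ising model,
coexistence at low temperature and weak disorder was proved by Cassandro,
Orlandi and Picco \cite{COP} for part of the range on the line, and by Ding,
Huang and Maia \cite{DHM} for $d=1$, $\beta<3/2$ and $d=2$, $\beta\le3$. These
works, like the method of Ding and Zhuang \cite{DZ}, use a symmetry of the law
of the disorder which exchanges the two phases and locates the transition.
A Poisson network has no such symmetry. For ordered systems without symmetry,
Biskup, Chayes and Crawford \cite{BCC} deduce a discontinuous transition from
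mean-field theory and the infrared bound of \cite{FILS}. That bound rests on
reflection positivity, which a random environment destroys. We follow their
strategy, and prove an infrared bound which needs only the law of the
environment to be reflection invariant. For $d\le2$ it covers all
$\delta<3/2$.

\section{Network model}

\subsection{Cells and links}

Users and base stations form independent Poisson processes in $\R^d$ with
intensities $\lambda_0$ and $\lambda_1$. We write $\Phi$ for the pair of
processes and $w=\lambda_0/\lambda_1$. A user $y_i$ and its nearest base
station $x_i$ form a link $i$, provided that $|x_i-y_i|\le r_0$, where
$r_0\in(0,\infty)$ is arbitrary. We write $i\in\Lambda$ if $y_i\in\Lambda$,
and put $\square_z=z+[0,1)^d$ for $z\in\Z^d$. The attenuation function is
\[
  a(x)=\frac1{1+|x|^\beta},\qquad s=\beta-d>0.
\]
Up to a constant factor this is the function $a_{\kappa,\beta}$ of \cite{KM},
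with $\kappa=(\lambda_1|B(0,1)|)^\delta$.

\subsection{Success probability and retransmission}

Let $\eta_i=1$ if link $i$ is busy and $\eta_i=0$ if it is idle. A busy link
sends data from $x_i$ to $y_i$, and positive or negative acknowledgements from
$y_i$ to $x_i$ in a separate band. Both ends use the power
$\theta_i=a(x_i-y_i)^{-1/2}$. Only links of other cells interfere. The fading
variables are exponential with mean one, independent over attempts and over
emitter-receiver pairs, and the noise power is $\sigma^2\ge0$. An attempt
succeeds if the signal to interference and noise ratio exceeds $T>0$ in both
directions. Averaging over the fading as in \cite[Lemma 1]{KM}, the success
probability is
\begin{equation}\label{eq:u}
  u_i(\eta)=\exp\Big\{-\nu_i-\sum_jJ_{ij}\eta_j\Big\},
\end{equation}
where $\nu_i=2T\sigma^2\theta_i$, $J_{ij}=0$ if $x_i=x_j$, and otherwise
\begin{align*}
  J_{ij}={}&\ln\big(1+T\theta_i\theta_j\,a(x_j-y_i)\big)\\
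  &+\ln\big(1+T\theta_i\theta_j\,a(x_i-y_j)\big).
\end{align*}
Thus the interference is reciprocal, $J_{ij}=J_{ji}$. Since the link lengths
are bounded, there is $C=C(\beta,r_0)$ with
\begin{equation}\label{eq:Jbound}
  1\le\theta_i\le C,\qquad 0\le J_{ij}\le CT\,a(y_i-y_j).
\end{equation}

The slots of link $i$ end at the times $t_i+n$, $n\in\Z$, where the offsets
$t_i$ are independent and uniform on $(0,1)$. Let $Q(t)=(Q_i(t))$ be the busy
indicators at time $t$. When a slot of a busy link $i$ ends at time $t$, its
attempt succeeds with probability $u_i(Q(t-))$, and otherwise the packet stays
in the buffer. At the start of each slot a new packet arrives with probability
$p\in(0,1)$, and is lost if the buffer is occupied. The link is busy in the new
slot if it has an old or a new packet. Hence at a slot boundary $Q_i$ jumps
\begin{equation}\label{eq:jumps}
\begin{aligned}
  &0\to1\quad\text{with probability } p,\\
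  &1\to0\quad\text{with probability } (1-p)\,u_i(Q(t-)).
\end{aligned}
\end{equation}

\subsection{Stationary regimes}

Given the nodes and offsets, a \emph{stationary regime} is a law for $Q(0)$
under which $Q(1)$ has the same law. Put $h=\ln(p/(1-p))$ and, for a cube
$\Lambda$ and $\eta=(\eta_i)_{i\in\Lambda}$,
\begin{align*}
  H_\Lambda(\eta)&=\sum_{i\in\Lambda}(h+\nu_i)\eta_i
     +\frac12\sum_{i,j\in\Lambda}J_{ij}\eta_i\eta_j,\\
  \up H_\Lambda(\eta)&=H_\Lambda(\eta)
     +\sum_{i\in\Lambda,\,j\notin\Lambda}J_{ij}\eta_i .
\end{align*}

\begin{lemma}\label{lem:regimes}
Almost surely the process $Q$ is well defined from every initial state. If
the links outside $\Lambda$ are held idle, respectively busy, the links in
$\Lambda$ have a unique stationary version $\lo Q^\Lambda$, respectively
$\up Q^\Lambda$. Their laws at integer times are proportional to
$e^{H_\Lambda}$ and $e^{\up H_\Lambda}$. On a common probability space,
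$\lo Q^\Lambda\uparrow\lo Q$ and $\up Q^\Lambda\downarrow\up Q$ as
$\Lambda\uparrow\R^d$, and the limits give the minimal and the maximal
stationary regime. If they coincide, $Q(n)$ converges in law to this regime
from every initial state.
\end{lemma}

\begin{proof}
At each slot boundary of link $i$, mark the noise with probability
$1-e^{-\nu_i}$ and each link $j$ with probability $1-e^{-J_{ij}}\le J_{ij}$,
all independently. Let the attempt fail if the noise or some busy link is
marked. This realizes (\ref{eq:u}), and the updates are nondecreasing functions
of the state and of the arrivals.

During $(n,n+1)$ each link is updated once. The update of $i_0$ is determined
by following chains $i_0,\dots,i_k$ with decreasing offsets, in which each link
is marked at the update of the preceding one. By (\ref{eq:Jbound}) and the
Mecke formula, the expected number of such chains with $i_0\in\square_z$ is at
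most $\lambda_0(CT\lambda_0\int a)^k/k!$. This is summable in $k$. So each
update depends on finitely many links, and the process is well defined.

With the outside held fixed, all initial states merge once every link in
$\Lambda$ has an arrival during the same unit interval. This gives unique
stationary versions, defined for all times. The ratio of the two probabilities
in (\ref{eq:jumps}) is $\exp\{h+\nu_i+\sum_jJ_{ij}Q_j\}$. As $J$ is symmetric,
every single update satisfies detailed balance for the stated laws.

Monotonicity of the updates gives monotonicity in $\Lambda$. The limits obey
the update rule, because each update involves finitely many links. Finally, a
process started from any state lies between $\lo Q^\Lambda$ and
$\up Q^\Lambda$ after the first merging time in $\Lambda$, which proves the
remaining claims.
\end{proof}

From now on these processes are evaluated at time $0$. The limits are
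translation covariant functions of independently marked Poisson processes,
hence stationary and ergodic under the shifts of $\R^d$ and of $\Z^d$. By
monotonicity in $\Lambda$, for $\Lambda=[0,N)^d$ and $N\to\infty$,
\begin{equation}\label{eq:approx}
  \frac1{|\Lambda|}\sum_{z\in\Lambda\cap\Z^d}
  \Pb\big(\lo Q^\Lambda_i\ne\lo Q_i\text{ for some }i\in\square_z\big)\to0 .
\end{equation}
The \emph{busy-link probabilities} $\lo q(p)\le\up q(p)$ are the intensities
of busy links in $\lo Q$ and $\up Q$, divided by the intensity of links. A link
is idle precisely when it has neither an old nor a new packet, and arrivals are
independent of the past. Hence in either regime the loss probability is
\begin{equation}\label{eq:loss}
  P_{\mathrm{loss}}=\frac{q-p}{1-p}.
\end{equation}
To compare the regimes we use
$\Delta_\Lambda=\ln\sum_\eta e^{\up H_\Lambda}-\ln\sum_\eta e^{H_\Lambda}$,
which satisfies
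\begin{equation}\label{eq:Delta}
  0\le\Delta_\Lambda\le CT\sum_{i\in\Lambda,\,j\notin\Lambda}a(y_i-y_j).
\end{equation}

\begin{lemma}\label{lem:q}
The function $\lo q$ is nondecreasing and left-continuous, and
$\up q(p)=\lo q(p+)$. If $\lo q(p)=\up q(p)$, the stationary regime is almost
surely unique. Otherwise there are almost surely at least two.
\end{lemma}

\begin{proof}
The expected numbers of busy links in $\square_0$ under $\lo Q^\Lambda$ and
$\up Q^\Lambda$ are continuous and nondecreasing in $p$. So the monotone limits
$\lo q$ and $\up q$ are nondecreasing, and left- and right-continuous
respectively. Moreover,
\[
  \frac{\partial\,\E\Delta_\Lambda}{\partial h}
  =\E\sum_{i\in\Lambda}\big(\up Q^\Lambda_i-\lo Q^\Lambda_i\big)
  \ge\E\sum_{i\in\Lambda}\big(\up Q_i-\lo Q_i\big).
\]
By (\ref{eq:Delta}), $\E\Delta_\Lambda=o(|\Lambda|)$ uniformly in $h$.
Integrating over $h$ shows that $\lo q=\up q$ almost everywhere, and so
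$\up q(p)=\lo q(p+)$. The event that the two laws differ, given $\Phi$, is
translation invariant. It has positive probability exactly when
$\lo q<\up q$, and then it has probability one.
\end{proof}

\section{Busy-link probability and loss}

We first show that the regime is unique when the attenuation decays fast.
Then we turn to dense networks, where the fraction of busy links in a bounded
region is close to a solution of the balance equation. Distant regions might
still choose different solutions. The main work is to exclude this when the
attenuation decays slowly, and the jump in the loss probability follows.

\subsection{Uniqueness under fast decay}

The following proof uses the idea of \cite{AW}, in the form of a small shift of
the disorder as in \cite{AP}. The number of users plays the role of the random
field.

\begin{theorem}\label{thm:unique}
Let $d=2$ and $\beta>3$, or $d=1$ and $\beta\ge3/2$. For all
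$\lambda_0,\lambda_1,T,\sigma,r_0$ and $p$, the stationary regime is almost
surely unique and is the limit in law from every initial state. The busy-link
and loss probabilities are continuous in $p$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:regimes} and \ref{lem:q} it suffices to exclude
$\lo q(p)<\up q(p)$, so assume this inequality. An additional user at $y$ does
not change the existing links. If it gets a link, let $\nu_y$ and $J_{yj}$ be
the coefficients of that link and put
\[
  f_y(Q)=\ln\Big(1+e^{h+\nu_y}\,
     \E\big[e^{\sum_jJ_{yj}Q_j}\,\big|\,\Phi\big]\Big).
\]
Otherwise put $f_y=0$. Summing over the state of the new link, we see that
adding a user at $y\in\Lambda$ increases $\Delta_\Lambda$ by
\begin{align*}
  D_y\Delta_\Lambda&=f_y(\up Q^\Lambda)-f_y(\lo Q^\Lambda)\\
  &\ge\chi(y):=\min\{1,f_y(\up Q)-f_y(\lo Q)\}\ge0 .
\end{align*}
The field $\chi$ is stationary and ergodic. By assumption and ergodicity,
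infinitely many links $j$ have $\E[\up Q_j-\lo Q_j|\Phi]>0$. If $y$ gets a link,
then $J_{yj}>0$ for all but finitely many $j$. Hence
$\varepsilon=\E\chi(0)/2>0$, and the event
$E=\{\int_\Lambda\chi<\varepsilon|\Lambda|\}$ has probability tending to zero as
$\Lambda=[0,N)^d$ grows.

Let $\Pb_t$ be the law under which users have intensity $\lambda_0+t$ inside
$\Lambda$. Its density with respect to $\Pb$ has second moment
$\exp(t^2|\Lambda|/\lambda_0)$. Fix $A>0$ and put $t^*=A|\Lambda|^{-1/2}$. For
large $N$ we have $t^*\le1$ and, by the Cauchy-Schwarz inequality,
$\Pb_t(E)\le1/2$ for all $0\le t\le t^*$. The perturbation formula for Poisson
processes \cite[Ch.~19]{LP}, with integrability ensured by (\ref{eq:Delta}),
gives
\begin{align*}
  \E_{t^*}\Delta_\Lambda-\E\Delta_\Lambda
  &=\int_0^{t^*}\E_t\int_\Lambda D_y\Delta_\Lambda\,dy\,dt\\
  &\ge\tfrac12A\varepsilon|\Lambda|^{1/2}.
\end{align*}
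On the other hand, (\ref{eq:Delta}) and the assumption on $\beta$ give
\[
  \E_{t^*}\Delta_\Lambda
  \le C'N^{d-1}\!\int\min(|x|,N)\,a(x)\,dx\le C''|\Lambda|^{1/2},
\]
with $C''$ independent of $A$ and $N$. Since $\Delta_\Lambda\ge0$, we get a
contradiction for $A>2C''/\varepsilon$.
\end{proof}

\subsection{The balance equation in a dense network}

Define the \emph{interference level}
\[
  c=2T\lambda_0\int_{\R^d}a(x)\,dx .
\]
In the \emph{dense limit} we fix $d,\beta,w,\sigma,r_0$ and $c$, and let
$\lambda_0\to\infty$. Thus $g=2T\lambda_0$ is constant. In this limit the
coverage probability of \cite[Lemma 2]{KM} tends to $qe^{-cq/2}$. With a factor
$e^{-cq/2}$ for each direction, the balance equation of \cite{KM} for $K=1$
becomes
\begin{equation}\label{eq:balance}
  qe^{-cq}=\frac{p(1-q)}{1-p}.
\end{equation}
Its solutions are the critical points of
\begin{align*}
  \Psi_p(q)&=hq+\tfrac c2q^2+S(q)\\
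  &=(h+\tfrac c2)q-\tfrac c2q(1-q)+S(q),
\end{align*}
where $S(q)=-q\ln q-(1-q)\ln(1-q)$. Put $\Psi_p^*=\max_{[0,1]}\Psi_p$.

Since $\Psi_p''(q)=c-1/(q(1-q))$, the solution is unique if $c\le4$. Let $c>4$
and
\[
  p_M=\frac1{1+e^{c/2}} .
\]
At $p=p_M$ the function $\Psi_p$ is symmetric about $1/2$ and has exactly two
maximizers, $q_\circ<1/2$ and $1-q_\circ$. For $p<p_M$ every $q>q_\circ$ has
$\Psi_p(q)<\Psi_p(q_\circ)$, and $\Psi_p$ is strictly concave on
$[0,q_\circ]$. So the maximizer is unique and is the minimal solution of
(\ref{eq:balance}). By symmetry, for $p>p_M$ it is the maximal solution.

In the rest of this section $\lambda_0\ge1$, and $p$ ranges over a compact
subinterval of $(0,1)$. Constants $C$ may depend on this interval and on the
fixed parameters, but not on $\lambda_0$, $p$, or the sizes of cubes. We take
$\Lambda=[0,N)^d$, and $o_N(1)$ denotes terms which vanish as $N\to\infty$ with
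everything else fixed. The \emph{power field} of a state $\eta$ is
\[
  \varphi_z=\frac1{\lambda_0}\sum_{i\in\square_z}\theta_i\eta_i,\qquad z\in\Z^d.
\]
If $\lambda_0X_z$ is the number of users in $\square_z$, then
$0\le\varphi_z\le CX_z$, and each moment of $X_z$ is bounded uniformly in
$\lambda_0$. We also divide the unit cubes into \emph{tiles} of side
$\ell=1/\lceil\lambda_0^{1/2d}\rceil$. Let $m(x)\in[0,1]$ be the fraction of
busy links in the tile containing $x$, or zero if the tile has no links. The
next lemma is of Lebowitz-Penrose type \cite{LebP} and holds for all
$\beta>d$.

\begin{lemma}\label{lem:local}
For the state $\lo Q$, the following quantities tend to zero in the dense
limit, uniformly in $p$:
\begin{gather*}
  \E\int_{\square_0}\big(\Psi_p^*-\Psi_p(m)\big)\,dx,\qquad
  \E\int_{\square_0}(m-\varphi_0)^2\,dx,\\
  \E\varphi_0-\lo q(p),\qquad \E(\varphi_0-\varphi_v)^2\quad(|v|=1).
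\end{gather*}
\end{lemma}

\begin{proof}
Call an error negligible if the expectation of its maximal absolute value over
$\eta$ is at most $\lambda_0|\Lambda|(o(1)+o_N(1))$, where $o(1)$ refers to the
dense limit. The number of links in a tile, divided by $\lambda_0\ell^d$, tends
to one in mean square. For users at two fixed distinct points the link lengths
tend to zero in probability, so $\lambda_0J_{ij}\to g\,a(y_i-y_j)$ in
probability.

By the Mecke formula, (\ref{eq:Jbound}) and dominated convergence, we may
therefore replace $J_{ij}$ in $H_\Lambda$ by $g\,a(y_i-y_j)/\lambda_0$ with
negligible error. We may also drop $\nu_i\le C/\lambda_0$, average $a$ over
pairs of tiles since $|\nabla a|\le Ca$, and replace the number of links in
each tile by $\lambda_0\ell^d$. As $g\int a=c$, this shows that
$H_\Lambda+\lambda_0\Dc$ equals
$\lambda_0\int_\Lambda(\Psi^*_p-S(m))\,dx$ up to a negligible error, where
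\begin{align*}
  \Dc={}&\int_\Lambda\big(\Psi_p^*-\Psi_p(m)\big)\,dx\\
  &+\frac g4\int_\Lambda\int_\Lambda a(x-y)\big(m(x)-m(y)\big)^2dx\,dy .
\end{align*}

Now group the states by the number of busy links in each tile, and use
$e^{nS(k/n)}/(n+1)\le\binom nk\le e^{nS(k/n)}$. The sum of the terms
$\ln(n+1)$ over the tiles is negligible, because $\lambda_0\ell^d\to\infty$.
Up to negligible errors we obtain
\[
  \ln\sum_\eta e^{H_\Lambda+\lambda_0\Dc}\le\lambda_0|\Lambda|\Psi_p^*
  \le\ln\sum_\eta e^{H_\Lambda}.
\]
For the second inequality, keep only the states with $\lfloor nq\rfloor$ busy
links in each tile with $n$ links, where $q$ maximizes $\Psi_p$.

By Jensen's inequality,
$\E\Dc(\lo Q^\Lambda)\le|\Lambda|(o(1)+o_N(1))$. Let $N\to\infty$ and use
(\ref{eq:approx}). This proves the first claim. Since $a$ is bounded below on
bounded sets, it also gives
$\E\int_{\square_0}\int_{\square_v}(m(x)-m(y))^2\,dx\,dy\to0$ for $|v|\le1$.
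The other claims follow, because $\varphi_z-\int_{\square_z}m\to0$ in mean
square and the intensity of links is $\lambda_0(1-o(1))$.
\end{proof}

\subsection{A reflection inequality}

Assume $s<1$. We identify a function on $\Z^d$ with the step function which is
constant on the cubes $\square_z$. Put $W(0)=0$ and, for $v\ne0$,
\begin{equation}\label{eq:W}
  W(v)=\int_{\square_0}\int_{\square_v}\frac{dx\,dy}{|x-y|^\beta}
  =|v|^{-\beta}+O(|v|^{-\beta-1}).
\end{equation}
The integral is finite for adjacent cubes because $s<1$. For periodic
$\varphi$, with $\av$ denoting an average over a period, define
\begin{align*}
  \Ec(\varphi)&=\frac12\av_x\int_{\R^d}
     \frac{(\varphi(x)-\varphi(y))^2}{|x-y|^\beta}\,dy\\
  &=\av_z\sum_{z'}W(z-z')\,\varphi_z(\varphi_z-\varphi_{z'}),
\end{align*}
and write $\Ec(\varphi,\psi)$ for the associated bilinear form. On the lattice,
$\Ec$ has the Fourier multiplier $e(k)=\sum_vW(v)(1-\cos k\cdot v)$. By
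(\ref{eq:W}),
\begin{equation}\label{eq:symbol}
\begin{aligned}
  e(k)&\le C|k|^s, && k\in\R^d,\\
  e(k)&\ge|k|^s/C, && k\in[-\pi,\pi]^d .
\end{aligned}
\end{equation}

Partition $\R^d$ into \emph{boxes} $b=Lz+[0,L)^d$, $z\in\Z^d$, and let the
period $N$ of $\varphi$ be a multiple of $2L$. Let $\varphi^b$ be the
$2L$-periodic function obtained from the restriction of $\varphi$ to $b$ by
repeated reflection in the faces of the boxes. Put
\[
  R(\varphi)=\Ec(\varphi)-\av_b\Ec(\varphi^b).
\]
By symmetry, the average over $z$ in $\Ec(\varphi^b)$ may be taken over $b$
alone. So, with $b(z)$ the box containing $z$,
\begin{equation}\label{eq:R}
  R(\varphi)=\av_z\sum_{z'\notin b(z)}W(z-z')\,\varphi_z
  \big(\varphi^{b(z)}_{z'}-\varphi_{z'}\big).
\end{equation}
Let $R_\tau$ be the same form for the partition shifted by
$\tau\in\{0,\dots,L-1\}^d$, and let $(\Gamma\varphi)_z$ be the mean of
$\varphi$ over $z+[0,L)^d$. The inequality $R\ge0$ is a chessboard estimate for
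the energy, and the next lemma is a deterministic counterpart of Gaussian
domination \cite{FILS}.

\begin{lemma}\label{lem:reflect}
We have $R\ge0$ and $\Ec(\Gamma\varphi)\le C\av_\tau R_\tau(\varphi)$.
\end{lemma}

\begin{proof}
For $t>0$ let $\Kc_t(\varphi)$ be the minimum of
$\av_x[(\varphi-f)^2+t|\nabla f|^2]$ over periodic $H^1$ functions $f$. In terms
of Fourier series on the continuous torus, $\Kc_t$ has the multiplier
$t|k|^2/(1+t|k|^2)$, while $\Ec$ has a multiplier proportional to $|k|^s$.
Hence
\[
  \Ec(\varphi)=C_{d,s}\int_0^\infty\Kc_t(\varphi)\,t^{-1-s/2}\,dt .
\]
If $f$ is the minimizer for $\varphi$, its reflected extension $f^b$ belongs to
$H^1$ and is a competitor for $\varphi^b$. Therefore
$\av_b\Kc_t(\varphi^b)\le\Kc_t(\varphi)$, and $R\ge0$.

If $\psi$ is constant on each box, then $(\varphi-\psi)^b$ differs from
$\varphi^b$ by a constant. So $R(\varphi-\psi)\ge0$ reads
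\[
  R(\varphi)\ge2\Ec(\varphi,\psi)-\Ec(\psi).
\]
Apply this to each shifted partition with $\psi=\varepsilon P_\tau\varphi$,
where $P_\tau$ averages over the boxes of that partition. Since
$\av_\tau P_\tau=\Gamma^*\Gamma$, we have
$\av_\tau\Ec(\varphi,P_\tau\varphi)=\Ec(\Gamma\varphi)$. Rescaling the integral
which defines $\Ec$ by the factor $L$ gives, in terms of lattice Fourier
coefficients,
\[
  \av_\tau\Ec(P_\tau\varphi)
  =L^{-s}\sum_ke(Lk)\,|\widehat{\Gamma\varphi}(k)|^2\le C_1\Ec(\Gamma\varphi),
\]
by (\ref{eq:symbol}). The choice $\varepsilon=1/C_1$ completes the proof.
\end{proof}

\subsection{An infrared bound in the random environment}

The next lemma says that the network would gain little in free energy if each
box interacted with its own mirror images instead of its actual neighbors. The
neighbors have different nodes and cannot copy the box exactly. They can copy
its coarse profile, however, and the cost of doing so is controlled by
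concentration of measure. The power field of a state in $\Lambda$ is always
extended periodically.

\begin{lemma}\label{lem:mirror}
Let $s<\min(1,d/2)$. There is $\gamma>0$ such that, for every power of two
$L\ge2$, the power field $\varphi$ of $\lo Q^\Lambda$ satisfies
\[
  \limsup_{N\to\infty}\E R(\varphi)\le CL^{-s-\gamma},
\]
where $N$ runs through the multiples of $2L$.
\end{lemma}

\begin{proof}
\emph{Step 1: separating the boxes.} For $i\in\square_z$ and
$j\in\square_{z'}$ put
\[
  J'_{ij}=J_{ij}-g\lambda_0^{-1}\theta_i\theta_jW(z-z').
\]
We have $\ln(1+x)=x+O(x^2)$ and $a(x)=|x|^{-\beta}+O(|x|^{-2\beta})$, with
$2\beta>\beta+1$. Together with (\ref{eq:W}) and the bound on link lengths, this
gives
\begin{equation}\label{eq:Jprime}
  |J'_{ij}|\le C\lambda_0^{-1}(1+|z-z'|)^{-\beta-1}.
\end{equation}
Put $\alpha=g\lambda_0|\Lambda|/2$ and $G=\sum_{b\subset\Lambda}G_b$, where
\begin{align*}
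  G_b={}&\sum_{i\in b}(h+\nu_i)\eta_i+\frac12\sum_{i,j\in b}J'_{ij}\eta_i\eta_j\\
  &+\frac{g\lambda_0}2\sum_{z\in b}\sum_{z'\in\Z^d}W(z-z')\,\varphi_z\varphi^b_{z'} .
\end{align*}
Note that $G_b$ involves only the links in $b$. By (\ref{eq:R}), $G-\alpha R$
differs from $H_\Lambda$ in two ways. It lacks the terms $J'_{ij}$ between
different boxes, and it contains the terms $W(z-z')\varphi_z\varphi_{z'}$ with
$z\in\Lambda$, $z'\notin\Lambda$. The fraction of sites $z$ with
$z+v\notin b(z)$ is at most $C|v|/L$. So (\ref{eq:Jprime}) yields
\[
  \E\max_\eta|H_\Lambda-G+\alpha R|\le\lambda_0|\Lambda|\big(C/L+o_N(1)\big).
\]
By Jensen's inequality, $\alpha\E R$ is at most
$\E\ln\sum e^{H_\Lambda+\alpha R}-\E\ln\sum e^{H_\Lambda}$. Hence
\begin{align}
  \alpha\E R\le{}&\E\ln\sum_\eta e^{G}-\E\ln\sum_\eta e^{G-\alpha R}\nonumber\\
  &+\lambda_0|\Lambda|\big(C/L+o_N(1)\big).\label{eq:jensen}
\end{align}

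\emph{Step 2: removing crowded cubes.} Deleting $n$ links changes either
logarithm in (\ref{eq:jensen}) by at most $n\ln2$ plus the largest change in the
exponent caused by making these links idle. If we delete all links in the cubes
$\square_z$, $z\in Z$, the change is therefore at most
\begin{equation}\label{eq:delete}
  C\lambda_0\sum_{z\in Z}X_z\Big(1+\sum_{z'}\rho(z,z')X_{z'}\Big),
\end{equation}
where $\rho\ge0$ is deterministic with row sums at most $C$. This uses
(\ref{eq:Jprime}) and the summability of $W$.

Let $M=L^\varepsilon$, with $\varepsilon>0$ to be chosen, and delete the links
in all cubes with $X_z>M$. Since all moments of $X_z$ are bounded,
$\E[X_z^2;X_z>M]\le CL^{-2}$. By the Cauchy-Schwarz inequality,
(\ref{eq:delete}) then has expectation at most $C\lambda_0|\Lambda|/L$. So
(\ref{eq:jensen}) remains true when its right side is computed from the
remaining links, as we do from now on. In particular $0\le\varphi\le C_2M$.

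\emph{Step 3: coarse profiles.} Let $r\le L$ be a power of two. Divide the boxes
into blocks of side $r$, and let $\Pi$ average over blocks. Reflections
preserve the blocks. So replacing $\varphi$ by $\Pi\varphi$ in (\ref{eq:R})
amounts to averaging $W(z-z')$ over each pair of blocks. For blocks which do not
touch, this changes $W(v)$ by at most $Cr|v|^{-\beta-1}$. For blocks which touch,
the weights have the same sum before and after averaging. Only pairs in
different boxes occur, and thus
\begin{align*}
  &|R(\varphi)-R(\Pi\varphi)|\\
  &\quad\le\frac{CM^2}L\Big(\sum_{0<|v|\le Cr}|v|^{1-\beta}
     +r\sum_{|v|\ge r}|v|^{-\beta}\Big)\\
  &\quad\le CM^2r^{1-s}/L .
\end{align*}

Let $\Xi$ be the set of functions $\xi$ which are constant on blocks, invariant
under reflection in all faces of the boxes, and take values in
$L^{-1}\Z\cap[0,C_2M]$. Such a function is determined by its values in one box,
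so
\[
  \ln|\Xi|\le C(L/r)^d\ln L .
\]
For $\xi\in\Xi$ we have $\xi^b=\xi$ for every $b$, hence $R(\xi)=0$. Also
$|\Ec(\psi)-\Ec(\psi')|\le CM\av|\psi-\psi'|$ for functions bounded by $C_2M$.
Therefore
\[
  R(\varphi)\le CM^2r^{1-s}/L+C_3M\av|\Pi\varphi-\xi| .
\]
Define, with the sum taken over the states of the links in $b$,
\[
  F_b(\xi)=\ln\sum_\eta\exp\Big\{G_b-\frac{g\lambda_0C_3M}2
  \sum_{z\in b}|(\Pi\varphi)_z-\xi_z|\Big\}.
\]
The laws of the Poisson processes are invariant under reflections, and so is
$\xi$. Hence $\E F_b(\xi)$ does not depend on $b$. After inserting the bound on
$R$, the sum over $\eta$ factorizes over the boxes, and we get
\begin{equation}\label{eq:lower}
  \frac{\E\ln\sum_\eta e^{G-\alpha R}}{|\Lambda|}
  \ge\frac{\max_\xi\E F_b(\xi)}{L^d}-\frac{C\lambda_0M^2r^{1-s}}L .
\end{equation}
Conversely, for every state in $b$ there is $\xi\in\Xi$ within $1/L$ of
$\Pi\varphi$ throughout $b$. Therefore
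\begin{equation}\label{eq:upper}
  \frac{\E\ln\sum_\eta e^{G}}{|\Lambda|}
  \le\frac{\E\max_\xi F_b(\xi)+\ln|\Xi|}{L^d}+\frac{C\lambda_0M}L .
\end{equation}

\emph{Step 4: concentration.} It remains to interchange maximum and expectation.
The variable $F_b(\xi)$ is a function of the independent node configurations in
the at most $CL^d$ unit cubes within distance $r_0$ of $b$. Changing one of
these configurations affects the links in a bounded number of cubes. Deleting
those links, before or after the change, alters $F_b(\xi)$ by at most
$C\lambda_0M^2$. This follows as in (\ref{eq:delete}), since the remaining cubes
have $X_z\le M$ and $\Pi$ is a contraction in $\ell^1$.

If a function $F$ of $n$ independent variables changes by at most $B$ when one
variable is changed, then $\E e^{t(F-\E F)}\le e^{nB^2t^2/8}$ \cite{McD}. For a
family of such functions indexed by $\Xi$, it follows that
$\E\max F\le\max\E F+B(n\ln|\Xi|/2)^{1/2}$. In our case,
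\[
  \E\max_\xi F_b(\xi)-\max_\xi\E F_b(\xi)
  \le C\lambda_0M^2L^dr^{-d/2}\sqrt{\ln L}.
\]
Combining this with (\ref{eq:jensen}), (\ref{eq:lower}) and (\ref{eq:upper}),
\[
  \limsup_{N\to\infty}\E R\le CL^{2\varepsilon}
  \Big(\frac{r^{1-s}}L+\frac{\ln L}{r^{d/2}}\Big).
\]
Since $s<d/2$, we can choose $\zeta$ with $2s/d<\zeta<1$. Take $r$ within a factor
two of $L^\zeta$. Both exponents $1-\zeta(1-s)$ and $\zeta d/2$ exceed $s$, and
the lemma follows for small $\varepsilon$.
\end{proof}

Now let $\varphi$ be the power field of $\lo Q$ on all of $\Z^d$. Let $\Sigma$
be the spectral measure on $(-\pi,\pi]^d$ of the stationary field
$\varphi-\E\varphi_0$.

\begin{proposition}\label{prop:infrared}
Let $s<\min(1,d/2)$. For every power of two $L\ge2$ and all $\lambda_0\ge1$,
\[
  \Sigma\{k:|k|_\infty\le\pi/L\}\le CL^{-\gamma}.
\]
\end{proposition}

\begin{proof}
Let $\varphi^{(N)}$ be the periodic extension of the restriction of $\varphi$ to
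$\Lambda$. Boxes and pairs of sites which cross the boundary of $\Lambda$
contribute $o_N(1)$ to the expectations below. So by stationarity,
$\E R_\tau(\varphi^{(N)})$ has a limit which does not depend on $\tau$, and
$\E\Ec(\Gamma\varphi^{(N)})\to\int e\,|\hat\Gamma|^2d\Sigma$, where $\hat\Gamma$
is the multiplier of $\Gamma$.

The quadratic form $R$ satisfies $0\le R(\psi)\le C\av\psi^2$. By
(\ref{eq:approx}) and the moment bounds on $X_z$, the limit of
$\E R(\varphi^{(N)})$ is therefore unchanged if $\lo Q$ is replaced by
$\lo Q^\Lambda$. Lemmas \ref{lem:reflect} and \ref{lem:mirror} give
\[
  \int e(k)\,|\hat\Gamma(k)|^2\,\Sigma(dk)\le CL^{-s-\gamma}.
\]
On the shell $\pi/2L<|k|_\infty\le\pi/L$ we have $|\hat\Gamma(k)|\ge(2/\pi)^d$
and $e(k)\ge L^{-s}/C$. So the shell has mass at most $CL^{-\gamma}$. Sum this
bound over $L,2L,4L,\dots$, and note that $\Sigma\{0\}=0$ by ergodicity.
\end{proof}

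\subsection{Coexistence under slow decay}

\begin{theorem}\label{thm:main}
Let $d\ge1$, $d<\beta<\min(3d/2,\,d+1)$ and $c>4$, and fix $w$, $\sigma$ and
$r_0$. For all sufficiently large $\lambda_0$ there is a data rate
$p^*=p^*(\lambda_0)$ at which the network almost surely has at least two
stationary regimes. In the dense limit,
\[
  p^*\to p_M,\qquad\lo q(p^*)\to q_\circ,\qquad\up q(p^*)\to1-q_\circ .
\]
\end{theorem}

\begin{proof}
Let $p$ range over a compact interval with $p_M$ in its interior. If
$\pi/L<|k|_\infty\le\pi$, then $\sum_{|v|=1}|1-e^{ik\cdot v}|^2\ge L^{-2}$. So
Proposition \ref{prop:infrared} gives
\[
  \Var\varphi_0\le CL^{-\gamma}+L^2\sum_{|v|=1}\E(\varphi_0-\varphi_v)^2 .
\]
Let first $\lambda_0\to\infty$, using Lemma \ref{lem:local}, and then
$L\to\infty$. It follows that $\Var\varphi_0\to0$ uniformly in $p$. By the same
lemma, $\E\int_{\square_0}(m-\lo q(p))^2dx\to0$. Since $\Psi_p(q)$ is jointly
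uniformly continuous, the first claim of that lemma now yields
\begin{equation}\label{eq:gap}
  \sup_p\big[\Psi_p^*-\Psi_p(\lo q(p))\big]\to0 .
\end{equation}
By Lemma \ref{lem:q}, the same holds for $\up q$ in the interior of the
interval.

Put $p^*=\sup\{p:\lo q(p)\le1/2\}$. The maximizer of $\Psi_p$ is below $q_\circ$
for $p<p_M$ and above $1-q_\circ$ for $p>p_M$. So (\ref{eq:gap}) and the
monotonicity of $\lo q$ imply $p^*\to p_M$. By Lemma \ref{lem:q},
\[
  \lo q(p^*)\le1/2\le\up q(p^*).
\]
By (\ref{eq:gap}), all limit points of these two numbers maximize $\Psi_{p_M}$.
They must therefore converge to $q_\circ$ and $1-q_\circ$. In particular they
differ for large $\lambda_0$, and Lemma \ref{lem:q} gives two regimes.
\end{proof}

\begin{corollary}\label{cor:dichotomy}
Let $d=1$, or $d=2$ and $\beta\ne3$. The following are equivalent.

1) For some parameter values the network almost surely has more than one
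stationary regime.

2) For some parameter values the loss probability in the minimal regime is a
discontinuous function of $p$.

3) The ratio $\delta=\beta/d$ is less than $3/2$.

\noindent
In the setting of Theorem \ref{thm:main}, the jump of the loss probability at
$p^*$ tends to $(1-2q_\circ)/(1-p_M)$.
\end{corollary}

\begin{proof}
Statements 1) and 2) are equivalent by Lemma \ref{lem:q} and (\ref{eq:loss}).
The rest follows from Theorems \ref{thm:unique} and \ref{thm:main}.
\end{proof}

\section{Some cases of the model}

\subsection{Data rates away from $p_M$}

Let $c>4$ and fix $p\ne p_M$. For every $d$ and $\beta>d$, Lemma
\ref{lem:local} shows that $\lo q(p)$ tends to the unique maximizer of $\Psi_p$
in the dense limit. So does $\up q(p)$, because
$\lo q(p)\le\up q(p)\le\lo q(p')$ for $p'>p$ and the maximizer is continuous at
$p$. The minimal solution of (\ref{eq:balance}) thus describes the stationary
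dense network for $p<p_M$, and the maximal solution does so for $p>p_M$. This
holds even if the network starts empty.

As an example take $c=6$. Then (\ref{eq:balance}) has three solutions for $p$
between about $0.032$ and $0.070$, while $p_M\approx0.047$ and
$q_\circ\approx0.071$. The minimal solution gives the wrong stationary
prediction in more than half of this range.

\subsection{The plane, $\beta=2.5$ and $\beta=4$}

Keep $c=6$ and let $d=2$. For $\beta=2.5$, the loss probability of a dense
network jumps at $p^*$ from about $0.024$ to about $0.926$. At that data rate
both values can be sustained forever by the same nodes.

For $\beta=4$ the limiting balance equation is the same, but at every density
the loss probability passes continuously through the intermediate values. It
does so in a window which shrinks to $p_M$. Lemma \ref{lem:local} is uniform in
$p$, so within the window the local busy fraction is still close to $q_\circ$ or
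to $1-q_\circ$ with high probability. The unique regime is then a mosaic of
light and congested regions, whose proportions change with $p$.

\subsection{Cases not covered}

The planar case $\beta=3$ lies between our two theorems. The result of
\cite{DHM} for the symmetric Ising model suggests that coexistence occurs
there. For $d\ge3$ we have not treated $\beta\ge d+1$. Finally, the proofs rely
on the explicit stationary laws of Lemma \ref{lem:regimes}. These are not
available for synchronized slots, for one-way transmission, or for $K\ge2$, and
we do not know whether the threshold $\delta=3/2$ persists in those cases.

\end{document}
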